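# A GENERALLY CONVERGENT ITERATION FOR NONSYMMETRIC ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $XCX-XD-AX+B=0$ with complex coefficients and no sign conditions. For generic coefficients, we prove that a rational iteration on $X$ converges to a solution, at least quadratically, from almost every complex initial guess. When $X$ has one column, the iteration is Newton's method, and it suffices that $C\neq0$ and that the associated block matrix be diagonalizable. The same analysis shows that Ostrowski's two-sided Rayleigh quotient iteration converges from almost every pair of complex starting vectors, for every diagonalizable nonscalar matrix. Without diagonalizability, we bound the number of steps after which, from a random start and with high probability, some shift has come close to an eigenvalue. The proofs rest on an exact formula for the expansion of volume in one step. All results are for exact arithmetic.

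**Key words.** nonsymmetric algebraic Riccati equations, Newton's method, Rayleigh quotient iteration, invariant subspaces, global convergence

**AMS subject classifications.** 15A24, 65F15, 65H10, 37F10

## 1. Introduction

Consider the nonsymmetric algebraic Riccati equation

$$\mathcal R(X)=XCX-XD-AX+B=0, \tag{1.1}$$

where $A,B,C,D$ are complex matrices of sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$. Put $N=m+n$ and

$$H=\begin{pmatrix}D&-C\\ B&-A\end{pmatrix}. \tag{1.2}$$

The column space of $\binom{I}{X}$ is called the graph of $X$. It is invariant under $H$ exactly when $X$ solves (1.1). If $H$ has distinct eigenvalues, there are thus at most $\binom Nn$ solutions, and generic equations attain this number.

Guo and Laub [9] proved that, under sign conditions on the coefficients, Newton's method started at zero converges to the minimal positive solution whenever a positive solution exists. They also pointed out the lack of a well-behaved iteration for unrestricted coefficients. Later global results for Newton's method on complex equations rely on comparison with a sign-structured equation [7, 12]. Without such structure there are local results, such as [6]. Subspace iteration, doubling, and the matrix sign function apply more widely (see [5]). They compute the one solution selected by a splitting of the spectrum, and the last two do not iterate on an approximate solution alone.

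Following Smale [21], we call an iteration *generally convergent* if each step is a rational function of the data and the current iterate, and if it converges to a solution for an open set of full measure of data and initial guesses. This property is rare. McMullen [13] showed that no such iteration in one complex variable exists for polynomials of degree four or more. The Weierstrass iteration, which is Newton's method for Viète's equations, is not generally convergent [18]. There are positive results for algorithms that use complex conjugation [20], and for algorithms based on repeated squaring, as in [19].

For $n=1$, equation (1.1) is the eigenvector problem for an arbitrary matrix, and Newton's method is inverse iteration with a variable shift [17]. The classical global theory of such iterations concerns Hermitian and normal matrices [2, 15, 16]. For real nonsymmetric matrices, the Rayleigh quotient iteration can fail on open sets of real starting vectors [3]. Ostrowski's two-sided version [14] is locally cubic, but it lacks the decreasing residuals on which the global theory depends [15]. Banks, Garza-Vargas, and Srivastava [1] proved rapid global convergence of the QR algorithm for diagonalizable matrices. Their shifts are designed for the purpose and use a bound on the eigenvector condition number.

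We show that the following hold without any safeguard or exceptional shift.

1. If $H$ has distinct eigenvalues and (1.1) has $\binom Nn$ solutions, then the iteration (2.6), with a generic auxiliary vector, converges at least quadratically from almost every complex $X_0$. Every solution is an attracting fixed point. The iteration is generally convergent for all $m,n$ (Theorem 4.4).
2. If $\min(m,n)=1$, $C\ne0$, and $H$ is diagonalizable, then Newton's method converges from almost every complex $X_0$ (Corollary 4.6).
3. For every diagonalizable nonscalar matrix, the two-sided Rayleigh quotient iteration converges from almost every pair of complex starting vectors (Corollary 4.7).
4. Let $\|H\|\le1$, with $H$ possibly defective. From a random start, and apart from trivial degenerate cases, the iterations in items 2 and 3 produce a shift within $\epsilon$ of an eigenvalue in $O(N^2\log(N/\epsilon)+\log(1/\delta))$ steps, with probability at least $1-\delta$ (Theorem 5.1).

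To our knowledge these statements are new. The starting point determines which solution is found. For $m,n\ge2$ our iteration differs from Newton's method, and we do not decide whether the latter is generally convergent.

We now fix some notation. Norms are spectral norms, and $\operatorname{cond}(g)=\|g\|\,\|g^{-1}\|$. Let $\mathcal G$ be the manifold of $n$-dimensional subspaces of $\mathbb C^N$, and let $\sigma$ be its unitarily invariant probability measure. The column space of a standard complex Gaussian $N\times n$ matrix has distribution $\sigma$. Almost every subspace is a graph, and null sets of graphs correspond to Lebesgue null sets of matrices $X$.

The tangent space at $V$ is $\operatorname{Hom}(V,\mathbb C^N/V)$ with the Frobenius norm. For a holomorphic map $\Phi$, let $J_\Phi(V)=|\det\Phi'(V)|^2$ be its volume factor. A nonsingular matrix $g$ acts on $\mathcal G$. Its derivative composes a tangent vector with $(g|_V)^{-1}$ and with the induced map of quotient spaces, so it shrinks lengths by a factor of at most $\operatorname{cond}(g)$. Since $\mathcal G$ has real dimension $2mn$,

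$$J_g(V)\ge \operatorname{cond}(g)^{-2mn}. \tag{1.3}$$

We need Bézout's bound (see [22]) and a consequence of the area formula (see [8]).

**THEOREM 1.1.** *A system of $n$ polynomial equations of degree at most $d$ in $n$ complex unknowns has at most $d^n$ solutions at which the Jacobian matrix is nonsingular.*

**THEOREM 1.2.** *Let $\Phi$ map an open subset of $\mathcal G$ locally biholomorphically into $\mathcal G$, with at most $d$ preimages of each point. If $E,\mathcal S$ are Borel sets, $\Phi(E)\subset\mathcal S$, and $J_\Phi\ge j>0$ on $E$, then $\sigma(E)\le (d/j)\,\sigma(\mathcal S)$. In particular, preimages of null sets are null.*

## 2. Newton's method and a class of shifted iterations

Newton's method for (1.1) is

$$(A-X_kC)X_{k+1}+X_{k+1}(D-CX_k)=B-X_kCX_k. \tag{2.1}$$

To define our iterations, fix an integer $p\ge1$ and a vector $w\in\mathbb C^N$. We assume throughout that

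$$w^Tq(H)\ne0\quad\text{for every nonzero polynomial } q \text{ of degree at most } n. \tag{2.2}$$

Let $W=(w,\ H^Tw,\ \ldots,\ (H^T)^{n-1}w)$, and let $Y$ be a basis matrix of $V\in\mathcal G$. If $W^TY$ is nonsingular, there is a unique monic polynomial $\chi_V$ of degree $n$ such that

$$w^T\chi_V(H)Y=0. \tag{2.3}$$

It does not depend on the choice of basis, and we call its zeros the *shifts*. The matrix $W^THY(W^TY)^{-1}$ is the companion matrix of $\chi_V$, so

$$\chi_V(z)=\frac{\det\big(W^T(zI-H)Y\big)}{\det(W^TY)}. \tag{2.4}$$

Let $\Omega$ be the open set of subspaces for which $W^TY$ and $\chi_V(H)$ are nonsingular. By (2.2), both $W^T$ and $W^T(zI-H)$ have rank $n$, for every $z$. Hence neither determinant in (2.4) vanishes identically in $Y$, and $\sigma(\Omega)=1$. On $\Omega$ we define

$$F(V)=\chi_V(H)^{-p}V. \tag{2.5}$$

Write $\chi_X$ for $\chi_V$ when $V$ is the graph of $X$. The corresponding iteration for (1.1) is

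$$\begin{pmatrix}-X_k&I\end{pmatrix}\chi_{X_k}(H)^p\begin{pmatrix}I\\ X_{k+1}\end{pmatrix}=0. \tag{2.6}$$

This is a linear system for $X_{k+1}$ with an $m\times m$ coefficient matrix. If $V\in\Omega$ is the graph of $X_k$, the null space of the product of the first two factors is $F(V)$. So if $F(V)$ is also a graph, it is the graph of the unique solution of (2.6).

**PROPOSITION 2.1.** *Let $n=p=1$ and $w=e_1$. Then (2.2) means that $C\ne0$, and (2.6) is Newton's method (2.1).*

*Proof.* Condition (2.2) says that $e_1^T$ is not a left eigenvector of $H$, that is, $C\neq0$. By (2.3), $\chi_{X_k}(z)=z-\lambda$ with $\lambda=D-CX_k$. The left side of (2.6) is then

$$-X_k(D-\lambda)+X_kCX_{k+1}+B-(A+\lambda I)X_{k+1}.$$

Since $D-\lambda=CX_k$, this vanishes exactly when (2.1) holds. ∎

*Remark 2.1.* Suppose that $C=ab^T$ and that $(a,Da,\ldots,D^{n-1}a)$ is nonsingular. Choose $y$ with $y^TD^ja=0$ for $j<n-1$ and $y^TD^{n-1}a=1$, and put $w^T=(y^T\ \ 0)$. Then $W^T=(O\ \ 0)$ with $O$ nonsingular, and (2.4) gives $\chi_X(z)=\det(zI-D+CX)$. The shifts are therefore the eigenvalues of $D-CX$.

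For general $n$, our convergence results use the following assumption, which implies (2.2):

$$H\text{ has distinct eigenvalues }\mu_1,\ldots,\mu_N,\text{ and } w^Tx\neq0\text{ for every eigenvector }x. \tag{2.7}$$

The local analysis is of a familiar kind; compare the theory of multishift algorithms by Watkins and Elsner [23].

**THEOREM 2.2.** *Assume (2.7). Near each invariant subspace $V_*\in\mathcal G$, the map $F$ extends holomorphically and*

$$\operatorname{dist}(F(V),V_*)=O\big(\operatorname{dist}(V,V_*)^{p+1}\big).$$

*If $V_*$ is the graph of $S$, then (2.6) is well defined near $S$ and $\|X_{k+1}-S\|=O(\|X_k-S\|^{p+1})$.*

*Proof.* In a basis of eigenvectors, write $H=\operatorname{diag}(M_1,M_2)$, where $M_1$ belongs to $V_*$. Represent $V$ by $Y=\binom IZ$. At $Z=0$, the matrix $W^TY$ is a Vandermonde matrix times a nonsingular diagonal matrix, and $\chi_V$ is the characteristic polynomial of $M_1$. For small $Z$, therefore, $\chi_V$ is holomorphic in $Z$, $\chi_V(M_1)=O(\|Z\|)$, and $\chi_V(M_2)^{-1}=O(1)$. The preimage of $V$ under $\chi_V(H)^p$ is represented by

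$$Z^+=\chi_V(M_2)^{-p}\,Z\,\chi_V(M_1)^p=O(\|Z\|^{p+1}).$$

This formula gives the extension. If $V_*$ is a graph, then so is this preimage for small $Z$, and $Z$ and $X-S$ are equivalent local coordinates. ∎

## 3. Expansion of volume

In this section $H$ is arbitrary, and only (2.2) is assumed. We compare $F$ with the linear map obtained by holding the shifts fixed.

**LEMMA 3.1.** *Let $V\in\Omega$ and $g=\chi_V(H)^{-p}$. Then $J_F(V)=(p+1)^{2n}J_g(V)$.*

*Proof.* Put $\chi=\chi_V$ and

$$G(U)=g^{-1}F(U)=\chi(H)^p\chi_U(H)^{-p}U,$$

so that $G(V)=V$. Let $\mathcal P$ be the space of polynomials of degree less than $n$. Let $\alpha$ be the derivative of $U\mapsto\chi_U$ at $V$; it maps the tangent space into $\mathcal P$. For $b\in\mathcal P$, let $\beta(b)$ be the velocity at $s=0$ of the curve

$$U_s=\exp\big(-sp\,b(H)\chi(H)^{-1}\big)V.$$

The product rule gives $G'(V)=I+\beta\alpha$.

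By (2.3),

$$w^T\chi_{U_s}(H)\exp\big(-sp\,b(H)\chi(H)^{-1}\big)Y=0.$$

Differentiating at $s=0$ gives $w^Tq(H)Y=0$ for $q=\alpha\beta(b)-pb\in\mathcal P$. Since $W^TY$ is nonsingular, $q=0$. Thus $\alpha\beta=pI$ on the $n$-dimensional space $\mathcal P$, and

$$\det G'(V)=\det(I+\alpha\beta)=(p+1)^n.$$

The assertion follows from $F=g\circ G$. ∎

**LEMMA 3.2.** *Every $V^+\in\mathcal G$ has at most $(p+1)^n$ preimages under $F$ in $\Omega$.*

*Proof.* Let $Y^+$ be a basis matrix of $V^+$. Suppose that $F(V)=V^+$, and put $\chi=\chi_V$. Then $Y=\chi(H)^pY^+$ is a basis matrix of $V$, so $\chi$ determines $V$. By (2.3),

$$w^T\chi(H)^{p+1}Y^+=0.$$

These are $n$ equations of degree at most $p+1$ in the $n$ lower coefficients of $\chi$. Their derivative at $\chi$ is $b\mapsto(p+1)\,w^Tb(H)Y$, which is invertible on $\mathcal P$ because $W^TY$ is nonsingular. Now apply Theorem 1.1. ∎

*Remark 3.1.* For Newton's method with $n=1$, the two preimages have a simple description. With $\Delta=X_{k+1}-X_k$, equation (2.1) is equivalent to $\mathcal R(X_{k+1})=\Delta C\Delta$, which is unchanged when $\Delta$ changes sign. The second preimage is thus $X_k+2\Delta$, the double Newton step of [9]. The same symmetry appears in the study of two quadratic equations in [10].

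Relative to a linear map, $F$ expands volume by $(p+1)^{2n}$, while it is at most $(p+1)^n$-to-one. The next result records the net effect over $k$ steps.

Let $\Omega_k$ be the set of $V_0$ for which $V_i=F^i(V_0)$ is defined and lies in $\Omega$ for $0\le i<k$. By Lemma 3.1, $F$ is locally biholomorphic, so $\sigma(\Omega_k)=1$. Put

$$g_k(V_0)=\prod_{i<k}\chi_{V_i}(H)^{-p},\qquad\text{so that}\quad V_k=g_k(V_0)V_0 .$$

**THEOREM 3.3.** *For every $k\ge0$, every nonsingular matrix $h$, every $\gamma\ge1$, and every Borel set $\mathcal S\subset\mathcal G$,*

$$\sigma\{V\in\Omega_k:\ \operatorname{cond}(h^{-1}g_k(V))\le\gamma,\ F^k(V)\in\mathcal S\}\le\gamma^{2mn}(p+1)^{-nk}\,\sigma(h^{-1}\mathcal S).$$

*Proof.* Let $\Phi=h^{-1}\circ F^k$. By Lemma 3.1 and the chain rule,

$$J_\Phi(V)=(p+1)^{2nk}J_g(V),$$

where $g$ is the fixed matrix $h^{-1}g_k(V)$. On the set in question, (1.3) gives $J_\Phi\ge(p+1)^{2nk}\gamma^{-2mn}$. By Lemma 3.2, $\Phi$ is at most $(p+1)^{nk}$-to-one. Now apply Theorem 1.2. ∎

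## 4. Global convergence

Theorem 3.3 says that $g_k(V_0)$ is very unlikely to lie near any given matrix. We will show that nonconvergent orbits have too few such matrices available.

Assume (2.7). A change of basis preserves the iteration and the null sets, so we may take

$$H=\operatorname{diag}(\mu_1,\ldots,\mu_N),\qquad w=(1,\ldots,1)^T.$$

For $V\in\Omega$, normalize $\chi_V$ by putting $\hat\chi_V=\chi_V/\max_j|\chi_V(\mu_j)|$. Along an orbit that stays in $\Omega$, define

$$t_j^{(k)}=\prod_{i<k}\hat\chi_{V_i}(\mu_j)^{-p},\qquad \ell_j^{(k)}=\log|t_j^{(k)}|\ge0 .$$

Then $g_k(V_0)$ is a scalar multiple of $\operatorname{diag}(t^{(k)})$. Let $\tau_k$ be the $(n+1)$st largest of the numbers $\ell_j^{(k)}$.

For $\Gamma\ge1$, let $\mathcal C_\Gamma$ consist of those $V_0\in\bigcap_k\Omega_k$ for which all $n\times n$ minors of a basis matrix $Y_0$ are nonzero and have ratios at most $\Gamma$ in modulus. The union of the sets $\mathcal C_\Gamma$, $\Gamma=1,2,\ldots$, has full measure.

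**LEMMA 4.1.** *There is a constant $K>0$, depending only on $H,n,p,\Gamma$, such that for all $V_0\in\mathcal C_\Gamma$ and all $j,k$,*

$$\tau_k\le Kk,\qquad \ell_j^{(k+1)}-\tau_{k+1}-2K\ \ge\ (p+1)\big(\ell_j^{(k)}-\tau_k-2K\big). \tag{4.1}$$

*Proof.* Write $\hat\chi=\hat\chi_{V_k}$ and $t=t^{(k)}$. We make two observations.

First, there is a constant $c\in(0,1]$ such that $|\hat\chi(\mu_j)|<c$ for at most $n$ indices. Indeed, by Lagrange interpolation, the values of a polynomial of degree $n$ at all the $\mu_j$ are bounded by a fixed multiple of its largest value at any $n+1$ of them.

Second, put $s_j=t_j\hat\chi(\mu_j)$. Then (2.3) says that $s^TY_0=0$. Let $\mathcal I$ index $n$ entries of $s$ of largest modulus, and solve $s^TY_0=0$ for these entries. By Cramer's rule, each is a combination of the other $m$ entries with coefficients of modulus at most $\Gamma$. Thus $\max_j|s_j|$ is at most $m\Gamma$ times the $(n+1)$st largest $|s_j|$. Since $|s_j|\le|t_j|$, we obtain

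$$|t_j\hat\chi(\mu_j)|\le m\Gamma e^{\tau_k}\quad\text{for all }j. \tag{4.2}$$

Choose $K>0$ with $e^K\ge m\Gamma c^{-p-1}$. For every index with $|\hat\chi(\mu_j)|\ge c$, inequality (4.2) gives

$$|t_j^{(k+1)}|=|t_j\hat\chi(\mu_j)|\,|\hat\chi(\mu_j)|^{-p-1}\le e^{\tau_k+K}.$$

At most $n$ indices are excluded here, so $\tau_{k+1}\le\tau_k+K$. As $\tau_0=0$, this proves the first assertion.

For an arbitrary index, (4.2) gives $-\log|\hat\chi(\mu_j)|\ge\ell_j^{(k)}-\tau_k-K$. Therefore

$$\ell_j^{(k+1)}-\tau_{k+1}\ge(p+1)\big(\ell_j^{(k)}-\tau_k\big)-(p+1)K.$$

The second assertion follows because $p+3\le2(p+1)$. ∎

We say that an index $j$ is *locked* at step $k$ if $\ell_j^{(k)}>\tau_k+2K$. At most $n$ indices can be locked at once. By (4.1), a locked index stays locked, and $\ell_j^{(k)}-\tau_k\to\infty$ for it. An unlocked index satisfies

$$0\le\ell_j^{(k)}\le K(k+2). \tag{4.3}$$

We also need an upper bound for the locked indices. This holds unless a shift falls unusually close to an eigenvalue, and the next lemma shows that such an event is rare. For a vector $a$ of $N$ nonnegative integers, put $h_a=\operatorname{diag}(e^{a_1},\ldots,e^{a_N})$.

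**LEMMA 4.2.** *For $R>0$, let*

$$\mathcal S_a=\{V\in\Omega:\ e^{a_j}|\hat\chi_V(\mu_j)|<e^{-R}\text{ for some }j\}.$$

*Then $\sigma(h_a^{-1}\mathcal S_a)\le K_1e^{-R/2}$, where $K_1$ depends only on $H$ and $n$.*

*Proof.* Let $Y$ be a standard complex Gaussian $N\times n$ matrix, and let $V$ be the column space of $h_aY$. We must bound the probability that $V\in\mathcal S_a$. Put $L_j=W^T(\mu_jI-H)h_a$. By (2.4),

$$|\hat\chi_V(\mu_j)|=\frac{|\det(L_jY)|}{\max_i|\det(L_iY)|}.$$

We can write $L_jY=(L_jL_j^*)^{1/2}G_j$, where $G_j$ is a standard complex Gaussian $n\times n$ matrix. Hence $|\det(L_jY)|=\nu_j|\det G_j|$, where $\nu_j^2=\det(L_jL_j^*)$ is the sum of the squared moduli of the $n\times n$ minors of $L_j$.

The minor with column set $\mathcal I$ is a nonzero Vandermonde determinant times

$$\prod_{i\in \mathcal I}(\mu_j-\mu_i)e^{a_i}.$$

Let $M$ be the maximum of $\prod_{i\in \mathcal I}e^{a_i}$ over all $n$-element sets $\mathcal I$. If a maximizing set contains $j$, replace $j$ by an index outside the set. Since $a\ge0$, this loses a factor of at most $e^{a_j}$. Consequently there are positive constants $c_1,c_2$, independent of $a$, such that

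$$c_1Me^{-a_j}\le\nu_j\le c_2M .$$

It follows that $V\in\mathcal S_a$ implies $|\det G_j|<(c_2/c_1)e^{-R}|\det G_i|$ for some $i,j$. In that case either

$$|\det G_j|<e^{-R/2}\qquad\text{or}\qquad|\det G_i|>(c_1/c_2)e^{R/2}.$$

By Gram–Schmidt orthogonalization, $|\det G_j|$ is a product of independent norms of complex Gaussian vectors of dimensions $1,\ldots,n$. Both it and its reciprocal therefore have finite expectation. Markov's inequality and a union bound complete the proof. ∎

We can now prove the main result.

**THEOREM 4.3.** *Assume (2.7). For almost every $V_0\in\mathcal G$, the sequence $V_{k+1}=F(V_k)$ stays in $\Omega$ and converges to an invariant subspace of $H$. The order of convergence is at least $p+1$.*

*Proof.* Fix $\Gamma$ and let $V_0\in\mathcal C_\Gamma$. Suppose that a set $\mathcal I$ of $n$ indices is locked at some step. Choose the basis matrix of $V_k$ that has the identity in the rows $\mathcal I$. By Cramer's rule, its entry in row $j\notin \mathcal I$ and in the column belonging to $i\in \mathcal I$ has modulus at most

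$$\Gamma\,|t_j^{(k)}/t_i^{(k)}|\le\Gamma e^{\tau_k-\ell_i^{(k)}}$$

for all large $k$. This tends to zero. Hence $V_k$ converges to the invariant subspace spanned by the $e_i$, $i\in \mathcal I$, and Theorem 2.2 gives the order.

It remains to show that $\sigma(E_k)\to0$, where $E_k$ is the set of $V_0\in\mathcal C_\Gamma$ with fewer than $n$ locked indices at step $k$.

Fix $k\ge1$ and put $R=k^2$. Call step $i$ *regular* if

$$|t_j^{(i)}\hat\chi_{V_i}(\mu_j)|\ge e^{-R}\quad\text{for all }j.$$

At a regular step, $\ell_j^{(i+1)}\le(p+1)\ell_j^{(i)}+pR$. So if steps $0,\ldots,i-1$ are regular, then

$$0\le\ell_j^{(i)}\le R\big((p+1)^i-1\big)\quad\text{for all }j. \tag{4.4}$$

We classify orbits at step $i$ by the integer vector $a$ with $a_j=\lfloor\ell_j^{(i)}\rfloor$. For this vector, $\operatorname{cond}(h_a^{-1}g_i(V_0))\le e$. There are two cases.

*Some step before step $k$ is not regular.* Let $i$ be the first such step. Then $V_i\in\mathcal S_a$, and (4.4) leaves at most $(1+R(p+1)^k)^N$ possibilities for $a$. By Theorem 3.3 and Lemma 4.2, these starting subspaces have total measure at most

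$$k\,\big(1+k^2(p+1)^k\big)^N e^{2mn}K_1e^{-k^2/2}. \tag{4.5}$$

*All steps before step $k$ are regular.* At step $k$, at most $n-1$ indices are locked, and they satisfy (4.4). The others satisfy (4.3). Choose a set of $n-1$ indices containing the locked ones, which can be done in at most $2^N$ ways. Theorem 3.3 with $\mathcal S=\mathcal G$ then bounds the measure of this part of $E_k$ by

$$2^N\big(1+k^2(p+1)^k\big)^{n-1}\big(1+K(k+2)\big)^{m+1}e^{2mn}(p+1)^{-nk}. \tag{4.6}$$

Both (4.5) and (4.6) are $O(k^{2N}(p+1)^{-k})$. A nonconvergent $V_0\in\mathcal C_\Gamma$ lies in every $E_k$, so such subspaces form a null set. Taking the union over $\Gamma=1,2,\ldots$ finishes the proof. ∎

**THEOREM 4.4.** *Assume (2.7), and suppose that (1.1) has $\binom Nn$ solutions. Then (2.6) is well defined and converges to a solution, with order at least $p+1$, for all $X_0$ in an open subset of $\mathbb C^{m\times n}$ of full measure. Every solution attracts a neighborhood of itself. In particular, for each fixed $w\neq0$, the iteration (2.6) is generally convergent.*

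*Proof.* The hypothesis says that every invariant subspace in $\mathcal G$ is a graph. The subspaces that are not graphs form a null set, and so do their preimages under the iterates of $F$. For almost every $X_0$, therefore, all the $V_k$ are graphs, and Theorem 4.3 applies.

Theorem 2.2 gives an attracting neighborhood of each solution. Each step of (2.6) is continuous on the open set where it is defined. Hence the set of initial guesses that reach one of these neighborhoods is open.

For fixed $w\ne0$, the hypotheses hold on an open set of matrices $H$ of full measure, and the estimates of Theorem 2.2 are locally uniform in $H$. The convergent pairs $(H,X_0)$ with $H$ in this set thus form an open set, which has full measure by Fubini's theorem. Finally, (2.3) and (2.6) are linear systems with polynomial coefficients, so the iteration is rational. ∎

*Remark 4.1.* Under (2.7), the assumption on the number of solutions cannot be dropped. An invariant subspace that is not a graph still attracts an open set by Theorem 2.2, and there $\|X_k\|\to\infty$.

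For $n=1$, we can allow repeated eigenvalues and any $w$ satisfying (2.2). We say that a sequence has R-order at least $r$ if its errors are $O(\rho^{r^k})$ for some $\rho<1$.

**THEOREM 4.5.** *Let $n=1$, let $H$ be diagonalizable, and assume (2.2). For almost every $v_0\in\mathbb C^N$, the iteration*

$$\lambda_k=\frac{w^THv_k}{w^Tv_k},\qquad v_{k+1}=(H-\lambda_kI)^{-p}v_k \tag{4.7}$$

*is well defined. The shifts converge to an eigenvalue of $H$, and $v_k/(w^Tv_k)$ converges to a corresponding eigenvector, both with R-order at least $p+1$.*

*Proof.* The iteration is (2.5) with $n=1$, so it is well defined almost everywhere. Let $\mu_j$ now range over the distinct eigenvalues of $H$, with spectral projectors $P_j$. Put $\mathcal J=\{j:w^TP_j\ne0\}$. By (2.2), $\mathcal J$ has at least two elements.

The linear map $v\mapsto(w^TP_jv)_{j\in \mathcal J}$ is onto. It carries (4.7) to the same iteration for the matrix $\operatorname{diag}(\mu_j)_{j\in \mathcal J}$ and the vector of ones, with the same shifts. Theorem 4.3 applies to this smaller problem. For almost every $v_0$, there is thus an index $j\in \mathcal J$ with $w^TP_jv_0\ne0$ and $|\lambda_k-\mu_j|=O(\rho^{(p+1)^k})$ for some $\rho<1$.

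Up to a scalar factor, $v_k$ equals

$$P_jv_0+\sum_{i\ne j}\ \prod_{l<k}\Big(\frac{\mu_j-\lambda_l}{\mu_i-\lambda_l}\Big)^pP_iv_0. \tag{4.8}$$

Each product is $O(K_2^k\rho^{(p+1)^k})$ for some constant $K_2$. A slight increase of $\rho$ absorbs the factor $K_2^k$. ∎

**COROLLARY 4.6.** *Suppose that $\min(m,n)=1$, $C\ne0$, and $H$ is diagonalizable. Then, for almost every complex $X_0$, Newton's method (2.1) is well defined and converges to a solution of (1.1), with R-order at least two.*

*Proof.* For $n=1$, combine Proposition 2.1 with Theorem 4.5. For $m=1$, transpose (1.1) and (2.1). The block matrix of the transposed equation is similar to $-H^T$. ∎

The two-sided Rayleigh quotient iteration for a square matrix $H$ is

$$\lambda_k=\frac{u_k^THv_k}{u_k^Tv_k},\qquad v_{k+1}=(H-\lambda_kI)^{-1}v_k,\qquad u_{k+1}=(H^T-\lambda_kI)^{-1}u_k . \tag{4.9}$$

Conjugating $u_k$ gives the usual form with conjugate transposes.

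**COROLLARY 4.7.** *Let $H$ be diagonalizable, and let $u_0\ne0$ not be an eigenvector of $H^T$. For almost every $v_0\in\mathbb C^N$, the iteration (4.9) is well defined. The shifts converge to an eigenvalue, and the directions of $u_k$ and $v_k$ converge to those of corresponding left and right eigenvectors. The R-order is at least three.*

*Proof.* By induction,

$$u_k^TH^iv_k=u_0^TH^i\prod_{l<k}(H-\lambda_lI)^{-2}v_0\qquad(i=0,1).$$

The shifts are therefore those of (4.7) with $p=2$ and $w=u_0$, and Theorem 4.5 gives their convergence. The vector $v_k$ has the expansion (4.8) with exponent one. The same is true of $u_k$, with $P_i^Tu_0$ in place of $P_iv_0$. The products are $O(K_2^k\rho^{3^k/2})$, and $u_0^TP_jv_0\ne0$. ∎

## 5. Iteration counts for arbitrary matrices

The constants in Section 4 depend on the gaps between the eigenvalues. If we only ask for one shift near the spectrum, Theorem 3.3 gives a bound that is independent of the gaps and holds for defective matrices as well.

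**THEOREM 5.1.** *Let $\|H\|\le1$, assume (2.2), and let $0<\epsilon<1$. Choose $V_0$ at random according to $\sigma$. The probability that every shift in the first $k\geq1$ steps of (2.5) has distance at least $\epsilon$ from the spectrum of $H$ is at most*

$$(23\,p\,n^2kL)^{2N}\,(p+1)^{-nk}. \tag{5.1}$$

*Here we may always take $L=(9N/\epsilon)^N$. If $H$ has an eigenvector matrix with condition number $\kappa$, we may also take $L=\kappa(\pi+\log(3/\epsilon))$.*

*Proof.* Let $\mathcal A$ be the algebra of polynomials in $H$. We claim that, for every $\lambda$ at distance at least $\epsilon$ from the spectrum, $H-\lambda I$ is a scalar multiple of $\exp Z$ for some $Z\in\mathcal A$ with $\|Z\|\le L$.

If $|\lambda|\ge2$, the power series for $\log(I-H/\lambda)$ gives $\|Z\|\le\log2$. Suppose that $|\lambda|<2$. The numbers $\mu_j-\lambda$ then have moduli in $[\epsilon,3]$. In the diagonalizable case, their principal logarithms give the second value of $L$.

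In general, there is a ray from $\lambda$ that makes an angle of at least $\pi/N$ with each $\mu_j-\lambda$. Its distance from the spectrum is at least $\epsilon\sin(\pi/N)\ge2\epsilon/N$. Cut the plane along this ray and choose a branch of $\log(z-\lambda)$ with imaginary part of modulus at most $2\pi$.

Define $Z$ by Cauchy's integral over the boundary of the union of the discs of radius $\epsilon/N$ about the eigenvalues. This boundary has length at most $2\pi\epsilon$. On it,

$$|\log(z-\lambda)|\le2\pi+\log\frac4\epsilon,\qquad \|(zI-H)^{-1}\|\le\frac{\|zI-H\|^{N-1}}{|\det(zI-H)|}\le3^{N-1}\Big(\frac N\epsilon\Big)^N.$$

Since $\epsilon(2\pi+\log(4/\epsilon))\le8$, we obtain $\|Z\|\le(9N/\epsilon)^N$. This proves the claim.

On the event in the theorem, $g_k(V_0)$ is therefore a scalar multiple of $\exp Z$ with $Z\in\mathcal A$ and $\|Z\|\le pnkL$. The real dimension of $\mathcal A$ is at most $2N$. By the usual packing argument, this ball in $\mathcal A$ can be covered by at most $(1+2pn^2kL)^{2N}$ balls of radius $1/n$ with centers in $\mathcal A$.

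If $Z$ lies in the ball with center $Z_0$, then $\operatorname{cond}(e^{-Z_0}g_k(V_0))\le e^{2/n}$, because $\mathcal A$ is commutative. By Theorem 3.3, each ball accounts for a probability of at most $e^{4m}(p+1)^{-nk}$. Summing over the balls and using $3e^2<23$ gives (5.1). ∎

For fixed $p$, the bound (5.1) is below $\delta$ once the number $nk$ of shifts exceeds a constant times $N\log(NL)+\log(1/\delta)$. Thus

$$O\big(N^2\log(N/\epsilon)+\log(1/\delta)\big)$$

shifts suffice in all cases, and

$$O\big(N\log(N\kappa)+N\log\log(3/\epsilon)+\log(1/\delta)\big)$$

suffice in the diagonalizable case. These bounds apply to Newton's method with $n=1$ and $C\ne0$. They also apply to (4.9) when $u_0\ne0$ is not an eigenvector of $H^T$. Their interest is that the classical iterations are left unmodified; they are not meant to improve on the operation counts in [1].

*Example 5.1.* For the scalar equation $X^2-1=0$, the substitution $z=(X-1)/(X+1)$ turns Newton's method into $z\mapsto z^2$. The shift is $-X$, and the eigenvalues are $\pm1$. All shifts in the first $k$ steps are at least $\epsilon$ away from the eigenvalues if

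$$\epsilon\le|z_0|^{2^k}\le1/\epsilon .$$

This annulus has measure comparable to $2^{-k}$. Hence the exponential factor in (5.1) cannot be improved for $n=p=1$. For $X^2+1=0$, no real initial guess leads to a solution, so complex initial guesses are needed in general even for real equations.

*Example 5.2.* The transport equation of [9, 11] has $m=n$ and $H=\operatorname{diag}(\gamma_i)-uv^T$, where the $\gamma_i$ are distinct and all entries of $u$ and $v$ are nonzero. Except in the critical case, $H$ has distinct eigenvalues [11]. The eigenvector for $\mu$ has entries $u_i/(\gamma_i-\mu)$. The first $n$ rows of any $n$ eigenvectors thus form a scaled Cauchy matrix, and the equation has $\binom{2n}n$ solutions.

Remark 2.1 also applies to this equation. With that choice of $w$, the matrix $W^TY$ is nonsingular for every invariant subspace in $\mathcal G$, which gives (2.7). By Theorem 4.4, outside the critical case, inverse subspace iteration with the eigenvalues of $D-CX_k$ as shifts converges to a solution from almost every complex $X_0$.

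## 6. Conclusions

Sign conditions are not needed for an iteration on the unknown of a Riccati equation to converge from almost everywhere with quadratic speed. For generic complex equations of any size, (2.6) has this property. With one column it is Newton's method, and with two solves per shift it has the shifts of the two-sided Rayleigh quotient iteration. In each case, the feedback through the shifts expands volume by a constant factor that exceeds the number of preimages.

The sign conditions of [9] still supply what our results do not: a prescribed real starting point and a prescribed limit.

Several questions remain. We do not know whether Newton's method (2.1) is generally convergent for $m,n\ge2$. For defective matrices we have shown that some shifts approach the spectrum, but not that the whole sequence converges. It would also be useful to treat real starting points when the spectrum is real, to reduce the dependence on $N$ in Theorem 5.1, and to analyze the iterations in finite precision.
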